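# Near-Exact Load Balancing with Evolving Workloads in Overloaded Language Model Serving

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronized language model decoding, $G$ workers each hold up to $B$ growing requests, and all wait for the heaviest worker. For geometric decode lengths and sufficiently heavy overload, Chen et al. (2026) proved that an integer-optimization policy improves long-run imbalance over first-come, first-served count-based routing by a factor of order at least $\sqrt{B\log G}$. We determine how large this factor can be. We assume bounded, nonconstant iid prompt sizes, iid decode lengths independent of the prompts, and a release rate that exceeds service capacity by any margin. Suppose lengths are geometric, $B$ is large, and $\log G$ is at most a small multiple of $B$. Then the best factor is $e^{\Theta(B)}$ if the differences of prompt sizes have greatest common divisor one, and $\Theta(\sqrt{B\log G})$ otherwise. The same optimization policy attains both orders with a tie rule that favors older requests. For every aperiodic length distribution with an exponential moment, a linear-time policy comes within $O(G\log(1+Ge^{-\kappa B}))$ of a floor that no policy can beat. All constants depend on the prompt and length distributions.

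## 1 Introduction

A large language model generates its response one token at a time, and each step reads a cache of all earlier tokens. The work required by a request therefore grows until the request ends, at a time the router does not know. In large deployments, the workers that hold these requests synchronize at every step. Differences between their workloads become idle time. Because caches are costly to move, the router can correct these differences only through the requests it admits.

Chen et al. (2026) model this problem with $G$ workers of $B$ slots each. Their policy IO minimizes the current imbalance at every iteration. They assume prompts of size at most $s$, geometric decode lengths with mean $1/p$, and a release rate above $GBp/\rho$. Here $1-\rho$ is the probability of the most common prompt size. When $B\to\infty$ and $\log(GB)=o(B)$, their main theorem bounds the long-run imbalance of IO by $(G-1)(s+o(1))/p$. Standard first-come, first-served (FCFS) rules are worse by a factor of order at least $\sqrt{B\log G}$.

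That upper bound does not tend to zero as $B$ grows. Yet a worker frees about $Bp$ slots per iteration, while its load fluctuates only on the scale $\sqrt B$. It should be able to choose prompts that hit a common target exactly. There are two obstacles. Hitting a target requires particular prompt sizes, which the router may use up. Also, without geometric lengths, the effect of an earlier correction does not fade at a fixed rate.

We overcome both obstacles. Throughout, prompts are iid, bounded and nonconstant, decode lengths are iid and independent of the prompts, and the system is overloaded. Let $d$ be the greatest common divisor of the differences between prompt sizes. Our contributions are as follows.

- **An exponential improvement.** Take geometric lengths, large $B$, and $\log G\le\kappa B$ for a small constant $\kappa$. If $d=1$, IO with a seniority tie rule improves on the FCFS rules by a factor $e^{\Theta(B)}$. If $d\ge2$, the factor is $\Theta(\sqrt{B\log G})$. No policy achieves a larger order in either case.
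- **Weaker assumptions.** The release rate need only exceed the service capacity $GBp$, and this threshold cannot be lowered. The imbalance bound for IO with the seniority rule holds for every length distribution with nonincreasing hazard and an exponential moment. This includes finite mixtures of geometric distributions.
- **A linear-time policy.** A policy that solves no integer program obtains the same imbalance bound for every aperiodic length distribution with an exponential moment.
- **A bound for every tie rule.** Under the original assumptions and with arbitrary ties, we replace $s$ in the earlier bound by an arithmetic quantity that is at most $s-2$. This quantity vanishes when $d=1$ and supply is large enough.

### 1.1 Related Works

The closest work is Chen et al. (2026), and we know of no later improvement of its theorem. We use its model, its policy IO, and its lower bound for the FCFS rules. Three devices in our proofs also come from that paper: attaching randomness to slots, exchanging prompts between two workers, and conditioning on the decisions of a prompt-blind router. Bu et al. (2026) evaluate fast heuristics for the same problem. Song et al. (2026) derive the stationary load of a slot for general length distributions, and a Gaussian limit for the heaviest worker when slots are independent.

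Exact balance is well studied in static problems. Random integers of limited precision typically admit perfect partitions (Borgs et al. 2001, Bauke et al. 2003). Our arithmetic step is a simple form of Nathanson's (1972) theorem on sums of a finite set of integers. Balanced allocation with deletions (Bansal and Kuszmaul 2022, Berenbrink et al. 2025) is dynamic, but its jobs do not grow and are not selected from a pool.

Section 2 gives the model, and Section 3 defines the policies. Section 4 states the results and outlines the argument. The Supplementary Materials contain the complete proofs.

## 2 Service Process and Assignment Model

### 2.1 State, timing, and feasible assignments

There are $G\ge2$ workers with $B\ge1$ slots each, and $n=GB$. The system starts empty and runs in epochs $k=1,2,\ldots$. A deterministic nondecreasing sequence $A(k)$ counts the requests released by epoch $k$. Requests are indexed in release order and wait in a common pool.

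Request $i$ has a prompt size $S_i$, visible on release, and a hidden decode length $O_i$. If admitted at epoch $x_i$, it occupies one slot during epochs $x_i,\ldots,x_i+O_i-1$. At epoch $k$ its *age* is $k-x_i$ and its workload is $S_i+k-x_i$.

Before admission at epoch $k$, worker $g$ has load $a_g(k)$ and $c_g(k)$ vacancies. Put $n_k=\sum_gc_g(k)$, and let $R_k$ be the pool. A *policy* uses the observed history and independent randomness to select and place exactly $U_k=\min\{|R_k|,n_k\}$ requests. The resulting loads are $L_g(k)$. An epoch is *full* if no slot is empty after admission.

### 2.2 The cost of imbalance and its arithmetic floor

The imbalance and its expected average under a policy $\pi$ are
$$
I(k)=\sum_{g=1}^G\Big(\max_hL_h(k)-L_g(k)\Big),\qquad \overline I_K^{\pi}=\frac1K\sum_{k=1}^K\mathbb E\,I(k).
$$

Let $\mathcal S$ be the set of possible prompt sizes, with minimum $s_0$ and maximum $s$. The *span* of a set of at least two integers is the greatest common divisor of its differences. Let $d$ be the span of $\mathcal S$. For $x\in\mathbb Z^G$, define
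$$
\Lambda(x)=\min_{M\in\mathbb Z}\sum_{g=1}^G\big((M-x_g)\bmod d\big),
$$
with remainders in $\{0,\ldots,d-1\}$.

Let $X_g(k)$ be the total age of the requests on worker $g$. It does not depend on the decision at epoch $k$. In a full epoch, $L_g(k)\equiv X_g(k)+Bs_0\pmod d$. Hence every assignment in a full epoch satisfies
$$
I(k)\ge\Lambda(L(k))=\Lambda(X(k)).\tag{1}
$$
We call an epoch *exact* if it is full and equality holds in (1).

### 2.3 Baseline admission and routing rules

A *baseline* admits requests in release order. It chooses slots using only counts, past admissions and completions, and independent randomness. This is the benchmark class of Chen et al. (2026). It contains FCFS with count-based join-shortest-queue, round robin, random routing, and power of two choices.

## 3 Admission and Routing Policies

### 3.1 Exact optimization with a seniority rule

The policy IO chooses a feasible assignment that minimizes $I(k)$. The policy $\mathrm{IO}^{\rm sen}$ is IO with the following tie rule. Among optimal assignments, it first minimizes the largest index of an admitted request. It then minimizes $\sum_gL_g(k)^2$. Any remaining ties are broken arbitrarily. This rule has no parameters.

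### 3.2 A linear-time policy

The *reserve-and-fill* policy RF places most requests in FCFS order and keeps $m$ vacancies on each worker for a final correction. Set
$$
p=1/\mathbb E\,O,\qquad f=\min_{t\in\mathcal S}\mathbb P(S=t),\qquad m=\lfloor fpB/12\rfloor .
$$
The policy also uses an integer $T\ge1$, fixed in Section EC.4, that depends only on the laws of $S$ and $O$. Write $\operatorname{osc}x=\max_gx_g-\min_gx_g$.

Unless it is resting, RF tests two conditions.

- **(T1)** We have $m\ge8s^2$, $\min_gc_g\ge m$, and $\operatorname{osc}a+s\operatorname{osc}c\le m/2$.
- **(T2)** After the $n_k-Gm$ oldest waiting requests are set aside, at least $Gm$ requests of each size in $\mathcal S$ remain.

If both hold, RF performs a *fill*.

1. Distribute the $n_k-Gm$ oldest requests by the even split of Lemma EC.5, giving $c_g-m$ of them to worker $g$. Call the resulting loads $a'_g$.
2. Put $M_0=\max_ga'_g+ms_0+s^2$ and $r_g(M)=(M-a'_g-ms_0)\bmod d$. Choose an integer $M\in[M_0+d,M_0+2d)$ that minimizes $\sum_gr_g(M)$.
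3. Give worker $g$ another $m$ requests with total size $M-r_g(M)-a'_g$, using Lemma EC.4. Take the oldest available requests of each required size.

If the test fails, RF *rests* for $2T$ epochs, including the current one. While resting, it admits the $U_k$ oldest requests. It splits them evenly if they fill the system and places them arbitrarily otherwise.

Keep the pool in release order, with an additional list for each size. For a fixed prompt distribution, RF then takes $O(n)$ operations per epoch and $O(1)$ per released request.

## 4 Theory

We make three assumptions.

- **(A1)** The prompt sizes are iid on a finite set $\mathcal S$ of positive integers, with $|\mathcal S|\ge2$.
- **(A2)** The decode lengths are iid positive integers, independent of the prompts. Their support has greatest common divisor one, and $\mathbb Ee^{\theta O}<\infty$ for some $\theta>0$.
- **(A3)** The releases satisfy $\liminf_kA(k)/k>np$.

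Some statements need one more condition.

- **(H)** The hazard $\mathbb P(O=j+1\mid O>j)$ is nonincreasing in $j\ge0$, and $\mathbb P(O>1)>0$.

Geometric lengths, with $\mathbb P(O>j)=q^j$ and $q=1-p\in(0,1)$, satisfy (A2) and (H).

Write $\varphi_j=\mathbb P(O>j)$. The *stationary age* equals $j\ge0$ with probability $p\varphi_j$. Let $X_1^*,\ldots,X_G^*$ be independent, each a sum of $B$ independent stationary ages, and put
$$
\Lambda^*=\mathbb E\,\Lambda(X^*).
$$
If $d=1$, then $\Lambda^*=0$. For $d\ge2$, Section EC.5 shows that
$$
p\varphi_1\lfloor G/2\rfloor\le\Lambda^*\le(G-1)(d-1)/2.\tag{2}
$$

The symbols $\kappa$, $C$ and $B_0$ denote positive constants that depend only on the laws of $S$ and $O$. Their values may differ between statements.

**Theorem 1.** *Assume (A1)–(A3). The following hold for all $B\ge1$ and $G\ge2$.*

*(a) Every policy satisfies $\liminf_K\overline I_K^\pi\ge\Lambda^*$. Under (H), every policy satisfies*
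$$
\liminf_{K\to\infty}\overline I_K^\pi\ge\Lambda^*+\kappa G\log\big(1+Ge^{-CB}\big).\tag{3}
$$
*Both bounds remain true if each decode length is revealed once its request has been admitted.*

*(b) The policy $\pi=\mathrm{RF}$ satisfies*
$$
\limsup_{K\to\infty}\overline I_K^{\pi}\le\Lambda^*+CG\log\big(1+Ge^{-\kappa B}\big).\tag{4}
$$

*(c) Under (H), the policy $\pi=\mathrm{IO}^{\rm sen}$ also satisfies (4).*

Part (a) limits the value of lookahead. Even perfect forecasts for the active requests can improve on RF by at most the last term of (4).

For the comparison with a baseline, write $\Gamma_K^\pi=\overline I_K^{\rm base}/\overline I_K^\pi$, where a positive number divided by zero is $+\infty$.

**Corollary 1.** *Assume (A1), (A3), geometric lengths and $B\ge B_0$. Let $\sigma^2=\operatorname{Var}(S)+q/p^2$. Let $\pi$ be RF or $\mathrm{IO}^{\rm sen}$, and let $\pi'$ be any policy.*

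*(i) If $d=1$ and $\log G\le\kappa B$, then*
$$
\liminf_K\Gamma_K^\pi\ge e^{\kappa B},\qquad\limsup_K\Gamma_K^{\pi'}\le e^{CB}.
$$

*(ii) If $d\ge2$ and $\log G\le\kappa B$, then*
$$
\liminf_K\Gamma_K^\pi\ge\frac{\sigma}{1024(d-1)}\frac G{G-1}\sqrt{B\log G},\qquad\limsup_K\Gamma_K^{\pi'}\le C\sqrt{B\log G}.
$$

*(iii) If $\log G\ge CB$, then $\limsup_K\Gamma_K^{\pi'}\le C$.*

*The first inequality in (i) holds for RF under any length law satisfying (A2). It holds for $\mathrm{IO}^{\rm sen}$ under (A2) and (H).*

Chen et al. (2026) obtain the factor $\frac{p\sigma}{2048s}\frac G{G-1}\sqrt{B\log G}$. Its order is therefore optimal only when $d\ge2$, that is, when all prompt sizes share a residue modulo some integer greater than one.

Their theorem allows any tie rule, whereas Theorem 1(c) specifies one. The next result allows any tie rule under their assumptions. Put $\rho=1-\max_t\mathbb P(S=t)$.

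**Theorem 2.** *Assume (A1) and geometric lengths. Let $\lambda$ be finite, with $np/\rho<\lambda\le\liminf_kA(k)/k$. Let $d_\lambda$ be the largest span of a set $\mathcal T\subseteq\mathcal S$ such that $\lambda\mathbb P(S\notin\mathcal T)\le np$. Then IO with any tie rule satisfies*
$$
\limsup_{K\to\infty}\overline I_K^{\rm IO}\le\frac{(G-1)(d_\lambda-1)}p+CG\log\big(1+Ge^{-\kappa B}\big).
$$

Every such $\mathcal T$ has at least two elements, so $d_\lambda-1\le s-2$. When $d_\lambda=1$, only the last term remains. For example, if prompts are uniform on $\{1,\ldots,s\}$ with $s$ even, then $d_\lambda=1$ whenever $\lambda>2np$.

Finally, (4) fails if the threshold in (A3) is lowered by any fixed fraction.

**Proposition 1.** *Assume (A1) and geometric lengths, and fix $\eta\in(0,1)$. There is a $\gamma>0$ with the following property. For all large $B$ and all $G\ge2$, some schedule with $\lim_kA(k)/k\ge(1-\eta)np-1$ forces $\liminf_K\overline I_K^\pi\ge\gamma$ for every policy.*

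### 4.1 Proof mechanism and technical steps

**Exact balance is feasible near balance.** Sums of $m$ prompt sizes cover an arithmetic progression of step $d$ and length of order $m$. If the loads differ by a small multiple of $B$ and every size is in stock, a fill attains the floor (1).

**An inverse filter replaces memorylessness.** Up to noise, a worker's load is the convolution of its past admissions with the survival sequence $\varphi$. Inverting this convolution expresses the pre-admission load in terms of earlier loads. Under (H), the coefficients have total absolute value $1-p$, which gives a contraction for $\mathrm{IO}^{\rm sen}$. For other laws the coefficients are only summable, and the rests of RF allow old corrections to fade.

**Seniority protects the stock.** In a typical epoch, the optimum can be attained by using one new block of the request stream, much shorter than $np$. The seniority rule reaches no further. An atypical epoch uses a bounded number of blocks. A queueing recursion then shows that each atypical epoch causes a bounded number of stockouts, however small the margin in (A3).

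**Old requests give the lower bound.** Slot ages have the same long-run law under every policy. When two workers differ enough in total age, no choice of prompts can compensate.

## 5 Conclusion

In an overloaded system with large batches, joint admission and routing can remove almost all imbalance beyond what divisibility forces. For geometric lengths and $d=1$, the resulting advantage over count-based routing is exponential in $B$, provided $\log G$ is at most a small multiple of $B$.

Several limits remain. Our constants are not optimized, and the exponents in (3) and (4) differ. The fill requires $Bp$ to be large compared with $s^2/f$, so we make no numerical claim for current deployments. We do not prove Theorem 1(c) for arbitrary tie rules or increasing hazards. Dependence between prompt sizes and decode lengths is also left open.

# Supplementary Materials

Sequences indexed by epochs are zero for $k\le0$. We write $(w*x)_k=\sum_{j\ge0}w_jx_{k-j}$ and let $\delta$ be the identity for this convolution. Put
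$$
\langle Z\rangle=\limsup_K\frac1K\sum_{k\le K}\mathbb EZ_k .
$$
Let $D(k)$ count admissions through epoch $k$, and let $\ell_k=\operatorname{osc}L(k)$. An empty slot is assigned age zero. Thus $c_g(k)$ is the number of age-zero slots on worker $g$ after admission. Assumptions (A1)–(A3) hold in Sections EC.1–EC.6.

## EC.1 Slot ages, noise, and the inverse filter

**Lemma EC.1 (Slot ages).** *The following hold for every policy, including one that learns decode lengths after admission.*

*(i) Almost surely, all sufficiently late epochs are full and $D(k)/k\to np$.*

*(ii) Let $\Phi$ be a function of the $n$ slot ages whose absolute value is bounded by an affine function of their sum. Let $\Phi_k$ be its value at epoch $k$, and $\Phi^*$ its value at independent stationary ages. Then $\sup_k\mathbb E\Phi_k^2<\infty$ and $K^{-1}\sum_{k\le K}\mathbb E\Phi_k\to\mathbb E\Phi^*$.*

*Proof.* Give each slot an independent iid list of lengths. The $j$th request placed in the slot takes the $j$th entry. No length is seen before admission, so the law of the system is unchanged.

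A slot admits no more requests than the renewal process that runs through its list without idling. Hence $D(k)\le npk+o(k)$ almost surely. An epoch that is not full has $D(k)=A(k)$, so (A3) allows only finitely many such epochs. After the last one, each slot follows its renewal process with a fixed delay. This proves (i).

The age of a renewal process is an irreducible, aperiodic, positive recurrent Markov chain with invariant law $(p\varphi_j)$. A product of $n$ independent such chains is irreducible and positive recurrent. For each deterministic vector of delays, the ergodic theorem gives almost sure convergence of the time average of $\Phi$ to $\mathbb E\Phi^*$. There are countably many delay vectors, so this also holds for the actual random delays.

A slot has age $j\ge1$ at epoch $k$ only if it admitted, at epoch $k-j$, a request longer than $j$. This has probability at most $\varphi_j$. Therefore $\sup_k\mathbb E\Phi_k^2<\infty$, and the time averages also converge in mean. ∎

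The prompts on a worker total between $0$ and $sB$. Consequently,
$$
\ell_k\le sB+\operatorname{osc}X(k),\qquad I(k)\le G\ell_k.\tag{EC.1}
$$
In particular, $\sup_k\mathbb EI(k)^2<\infty$. By Cauchy–Schwarz, events whose probabilities tend to zero contribute nothing to the long-run average of $I(k)$, or of any $\Phi_k$ as above.

Let $\mathcal N_g(j)$ be the set of requests admitted to worker $g$ at epoch $j$, and let $u_g(j)$ be their total prompt size. Define
$$
\mu_g(k)=\sum_{j\le k}\ \sum_{i\in\mathcal N_g(j)}S_i\big(\mathbf 1\{O_i>k-j\}-\varphi_{k-j}\big),\qquad e_g(k)=X_g(k)+\mu_g(k).
$$
Then, at every epoch,
$$
L_g=\varphi*u_g+e_g.\tag{EC.2}
$$
With $\bar x$ denoting the mean stationary age, define the noise
$$
\nu_k=2\max_g|X_g(k)-B\bar x|+2\max_g|c_g(k)-Bp|+2\max_g|\mu_g(k)|+B\,\mathbf 1\{k\text{ is not full}\}.
$$
Each of $\operatorname{osc}X(k)$, $\operatorname{osc}c(k)$ and $\operatorname{osc}e(k)$ is at most $\nu_k$.

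**Lemma EC.2 (Noise).** *For each $\epsilon>0$, there are $\kappa,C>0$, depending only on $\epsilon$ and the two laws, such that every policy satisfies*
$$
\big\langle(\nu-\epsilon B)_+\big\rangle\le C\log\big(1+Ge^{-\kappa B}\big).
$$

*Proof.* Suppose that random variables $Z_1,\ldots,Z_G$ satisfy
$$
\mathbb Ee^{\theta Z_g}\le e^{C_1\theta^2B}\qquad(|\theta|\le\theta_1).\tag{EC.3}
$$
Put $\epsilon'=\epsilon/6$ and $\theta=\min\{\theta_1,\epsilon'/(2C_1)\}$. Jensen's inequality gives
$$
\mathbb E\Big(\max_g|Z_g|-\epsilon'B\Big)_+\le\frac1\theta\log\Big(1+\sum_g\mathbb Ee^{\theta(|Z_g|-\epsilon'B)}\Big)\le\frac2\theta\log\big(1+Ge^{-\theta\epsilon'B/2}\big).
$$

At stationary ages, $X_g-B\bar x$ and $c_g-Bp$ are sums of $B$ centered iid variables with an exponential moment. They satisfy (EC.3), and Lemma EC.1(ii) transfers the resulting bounds to time averages.

For $\mu_g(k)$, condition on all prompts, the policy's randomness, and the lengths of requests admitted before epoch $j$. The set $\mathcal N_g(j)$ is then determined. It has at most $B$ members, and their lengths are still iid. Since $e^x\le1+x+x^2$ for $|x|\le1$, each corresponding term has conditional moment generating function at most $\exp(\theta^2s^2\varphi_{k-j})$ when $|\theta|\le1/s$. Iterating over $j$ and using $\sum_j\varphi_j=1/p$ gives (EC.3) with $C_1=s^2/p$.

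The last term of $\nu_k$ has vanishing mean by Lemma EC.1(i). Adding the bounds proves the lemma. ∎

**Lemma EC.3 (Inverse filter).** *There is a sequence $(h_j)_{j\ge0}$ with $h_0=1$, $h*\varphi=\delta$ and $H:=\sum_j|h_j|<\infty$. It satisfies*
$$
a_g(k)=-\sum_{j\ge1}h_jL_g(k-j)+(h*e_g)_k.\tag{EC.4}
$$
*Under (H), $\sum_{j\ge1}|h_j|=1-p$. For geometric lengths, $h=(1,-q,0,\ldots)$.*

*Proof.* The function $\sum_j\varphi_jz^j=(1-\mathbb Ez^O)/(1-z)$ is analytic in a disc of radius greater than one. At $z=1$ it equals $1/p$. For $|z|\le1$, the equation $\mathbb Ez^O=1$ requires $z^j=1$ for every $j$ in the support of $O$, and hence $z=1$. The reciprocal is therefore analytic near the closed unit disc. Its coefficients $h_j$ are absolutely summable, with sum $p$.

Convolving (EC.2) with $h$ and using $a_g=L_g-u_g$ gives (EC.4).

Under (H), the sequence $\varphi$ is positive and log-convex. Kaluza (1928) proved that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. Thus $\sum_{j\ge1}|h_j|=h_0-\sum_{j\ge0}h_j=1-p$. For geometric lengths, the reciprocal is $1-qz$. ∎

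Put $z_k=\operatorname{osc}a(k)+s\nu_k$. Since $\operatorname{osc}$ is a seminorm, (EC.4) yields
$$
z_k\le\sum_{j\ge1}|h_j|\,\ell_{k-j}+(|h|*\nu)_k+s\nu_k.\tag{EC.5}
$$

## EC.2 A deterministic assignment that attains the floor

The first lemma is a form of Nathanson's theorem. The second is the classical one-dimensional Steinitz rearrangement. We prove both to fix the constants.

**Lemma EC.4 (Sums of prompts).** *Let $\mathcal T\subseteq\{1,\ldots,s\}$ have minimum $t_-$, maximum $t_+>t_-$ and span $d'$. Every integer $x\equiv jt_-\pmod{d'}$ in $[jt_-+s^2,\ jt_+-s^2]$ is a sum of exactly $j$ elements of $\mathcal T$, with repetition allowed.*

*Proof.* Put $\Delta=t_+-t_-$ and $y=x-jt_-$. The differences $t-t_-$, for $t\in\mathcal T$, generate the group $d'\mathbb Z/\Delta\mathbb Z$. The set of sums of at most $i$ generators grows strictly with $i$ until it is the whole group. Hence some $i<\Delta$ differences have a sum $y_0\equiv y\pmod\Delta$, and $0\le y_0\le s^2\le y$.

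The integer $i'=(y-y_0)/\Delta$ is nonnegative and at most $j-s^2/\Delta\le j-\Delta$. Use the $i$ chosen elements, $i'$ copies of $t_+$, and $j-i-i'$ copies of $t_-$. ∎

**Lemma EC.5 (Even split).** *A list of $\sum_gj_g$ prompts can be divided in linear time into groups of sizes $j_1,\ldots,j_G$ whose totals have oscillation at most $s\operatorname{osc}j+2s$.*

*Proof.* Assume the list is nonempty, and subtract its mean $\bar t$ from each prompt. Order the deviations as follows. Append a nonnegative one when the current partial sum is nonpositive, and a negative one otherwise. A suitable deviation exists because all deviations sum to zero.

The partial sums stay in $[1-\bar t,\ s-\bar t]$. Cut the ordered list into consecutive groups. The total of group $g$ is then within $s$ of $j_g\bar t$. ∎

**Lemma EC.6 (Fill).** *Under (T1) and (T2), the fill is feasible, the epoch is exact, and $\ell_k\le d-1$.*

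*Proof.* By Lemma EC.5 and (T1), $\operatorname{osc}a'\le m/2+2s$. The required total $x_g=M-r_g(M)-a'_g$ is congruent to $ms_0$ modulo $d$. By the choice of $M$,
$$
ms_0+s^2\le x_g\le ms_0+s^2+2d+\frac m2+2s\le ms-s^2 .
$$
The last inequality uses $d\le s$, $s-s_0\ge1$ and $m/2\ge4s^2\ge2s^2+4s$. Lemma EC.4 writes $x_g$ as a sum of $m$ prompt sizes. The workers need $Gm$ such requests in total, so (T2) supplies them.

The final loads are $L_g=M-r_g(M)\in(M-d,M]$. The function $\sum_gr_g$ has period $d$, and $M$ minimizes it over a full period. Hence $I(k)\le\sum_gr_g(M)=\Lambda(L(k))$, and (1) gives equality. ∎

## EC.3 The pool retains every prompt size

Choose $B_0$ so that every $B\ge B_0$ satisfies
$$
m\ge8s^2,\qquad m\ge fpB/24,\qquad 2sH/p\le m/8.\tag{EC.6}
$$
Assume $B\ge B_0$ in this section. Call epoch $k$ *calm* if $z_k\le m/2$. A calm epoch satisfies (T1), since $\operatorname{osc}c(k)\le\nu_k\le m$ and $c_g(k)\ge Bp-m\ge m$.

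Divide the request stream into consecutive blocks of length $W=\lceil2Gm/f\rceil$. Then $W\le3Gm/f\le np/4$. A block is *rich* if it contains at least $Gm$ requests of every size in $\mathcal S$.

The number of requests of a given size in a block is binomial with mean at least $2Gm$. By Chebyshev's inequality, it is below $Gm$ with probability at most $2/(Gm)\le1/m$. A block is therefore rich with some probability $\varrho\ge1-s/m\ge1/2$.

Number the rich blocks in order. Let $\psi(x)$ count those whose first index is at most $x$. The strong law gives $\psi(x)/x\to\varrho/W$. Set $\alpha=\varrho np/W\ge2$. By Lemma EC.1 and (A3), almost surely,
$$
\psi(D(k))=\alpha k+o(k),\qquad\liminf_k\psi(A(k))/k>\alpha.\tag{EC.7}
$$

Let $b_k$ be the value of $\psi$ at the largest index admitted through epoch $k$, with $b_k=0$ before any admission. Put
$$
y_k=\max\{b_{k-1},\psi(D(k))\}.
$$
The $U_k$ oldest waiting requests have indices at most $D(k)$, because only $D(k)-U_k$ requests were admitted earlier. Rich blocks numbered above $y_k$ therefore contain none of these requests and no previously admitted request.

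Call epoch $k$ *stocked* if rich block $y_k+1$ has been completely released. If such an epoch satisfies (T1), it also satisfies (T2), and the fill uses no request beyond that block.

**Lemma EC.7 (Stock).** *Put $J=\lceil B/m\rceil\le24/(fp)+1$.*

*(i) Under RF, almost surely all sufficiently late epochs are stocked.*

*(ii) Under $\mathrm{IO}^{\rm sen}$, every calm and stocked epoch is exact. Moreover, there is an almost surely finite $\tau$ such that, for all $K$,*
$$
\#\{k\le K:k\text{ is not stocked}\}\le\tau+J\,\#\{k\le K:k\text{ is not calm}\}.
$$

*Proof.* For RF, put $\chi_k=0$. For $\mathrm{IO}^{\rm sen}$, let $\chi_k$ indicate that epoch $k$ is not calm. We first show that
$$
b_k\le y_k+1+J\chi_k.\tag{EC.8}
$$

If the epoch is not stocked, then $b_k\le\psi(A(k))\le y_k+1$. In a stocked epoch, RF admits nothing beyond rich block $y_k+1$, whether it fills or rests.

Now consider $\mathrm{IO}^{\rm sen}$. In a calm and stocked epoch, the fill is feasible and optimal by Lemma EC.6 and (1). The epoch is thus exact, and the seniority rule admits nothing beyond rich block $y_k+1$.

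In any other epoch, there are two cases. If rich block $y_k+J$ is not completely released, then $b_k\le y_k+J$. Otherwise, rich blocks $y_k+1,\ldots,y_k+J$ contain at least $n$ waiting requests of every size. Any optimal assignment can be reproduced with requests from these blocks, so again $b_k\le y_k+J$. This proves (EC.8).

Define the recursion of Lindley (1952) by $V_0=0$ and $V_k=(V_{k-1}+J\chi_k-1)_+$. Then $V_k\ge\sum_{i=j}^k(J\chi_i-1)$ for every $j\le k$. Iterating (EC.8), and using (EC.7) and $\alpha\ge2$, gives
$$
b_k\le\max_{1\le j\le k}\big[\psi(D(j))+2(k-j+1)\big]+V_k\le\alpha k+o(k)+V_k .
$$
By (EC.7), every sufficiently late $k$ with $V_{k-1}=0$ therefore has $y_k+2\le\psi(A(k))$. Such an epoch is stocked. For RF we have $V\equiv0$, which proves (i).

Finally, $V_k-V_{k-1}\le J\chi_k-\mathbf 1\{V_k>0\}$. Summing gives $\#\{k\le K:V_k>0\}\le J\sum_{k\le K}\chi_k$, which proves (ii). ∎

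## EC.4 Proof of the upper bounds in Theorem 1

For $B<B_0$, inequality (EC.1) gives $I(k)\le G(s+1)B_0+G(\nu_k-B)_+$. Lemma EC.2 then proves (4) for every policy, because $\log(1+Ge^{-\kappa B})$ is bounded away from zero in this range. Assume from now on that $B\ge B_0$.

**Lemma EC.8 (Counting inexact epochs).** *Suppose that a policy satisfies, for all $K$,*
$$
\#\{k\le K:k\text{ is not exact}\}\le\tau+C'\,\#\{k\le K:(w*\nu)_k>m/4\}.\tag{EC.9}
$$
*Here $\tau$ is almost surely finite, while the constant $C'$ and the nonzero summable sequence $w\ge0$ depend only on the two laws. Then the policy satisfies (4).*

*Proof.* Put $\epsilon=fp/(192\|w\|_1)$ and $Y_k=(\nu_k-\epsilon B)_+$. By (EC.6), $\|w\|_1\epsilon B\le m/8$. Thus $(w*\nu)_k>m/4$ implies $(w*Y)_k>m/8$. The number of such $k\le K$ is at most $(8\|w\|_1/m)\sum_{k\le K}Y_k$.

An exact epoch costs $\Lambda(X(k))$. By (EC.1), any other epoch costs at most $G(s+\epsilon)B+GY_k$. Since $B/m\le24/(fp)$,
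$$
\sum_{k\le K}I(k)\le\sum_{k\le K}\Lambda(X(k))+CG\sum_{k\le K}Y_k+G(s+\epsilon)B\min\{\tau,K\}.
$$
Divide by $K$ and take expectations. The last term vanishes in the limit by bounded convergence. Lemmas EC.1(ii) and EC.2 give (4). ∎

*Proof of Theorem 1(c).* We first show that $\mathrm{IO}^{\rm sen}$ satisfies
$$
\ell_k\le s+z_k.\tag{EC.10}
$$
If the epoch is not full, then $\ell_k\le\operatorname{osc}a(k)+sB\le z_k$.

Otherwise, let $r$ be a heaviest worker and $g$ a lightest worker, and suppose that $L_r-L_g\ge s$. We use the exchange from Lemma EC.3 of Chen et al. (2026). Suppose a prompt just admitted to $r$ is larger than one just admitted to $g$. Swapping them moves both loads strictly between their old values. The swap preserves the admitted set and the total load, does not raise the maximum, and lowers $\sum_hL_h^2$. This contradicts the definition of $\mathrm{IO}^{\rm sen}$.

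Hence some $t\in[1,s]$ is at least every prompt admitted to $r$ and at most every prompt admitted to $g$. This is also true if either set is empty. It follows that
$$
L_r-L_g\le a_r-a_g+t(c_r-c_g)\le z_k,
$$
which proves (EC.10).

Let $\hat h=|h|-\delta$. Then $\hat h_0=0$, and $\|\hat h\|_1=1-p$ by Lemma EC.3. Substituting (EC.10) into (EC.5) gives
$$
z_k\le s+(\hat h*z)_k+\big((|h|+s\delta)*\nu\big)_k .
$$
Iterating this inequality yields
$$
z_k\le\frac sp+(w*\nu)_k,\qquad w=\Big(\sum_{i\ge0}\hat h^{*i}\Big)*(|h|+s\delta),
$$
where $w$ is summable. By (EC.6), an epoch that is not calm has $(w*\nu)_k>m/4$. Lemma EC.7(ii) now gives (EC.9) with $C'=J+1\le24/(fp)+2$. ∎

*Proof of Theorem 1(b).* Fix $T\ge1$ such that
$$
s\Big(H\sum_{j\ge T}\varphi_j+\sum_{j>T}|h_j|\Big)\le\frac{fp}{192}.\tag{EC.11}
$$

We always have $\operatorname{osc}u(i)\le sB$. In a resting epoch, $\operatorname{osc}u(i)\le s\nu_i+2s$. This follows from Lemma EC.5 if the epoch is full, and from $\nu_i\ge B$ otherwise.

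Suppose RF runs its test at epoch $k$. The test is preceded by a possibly empty run of fills. That run either starts at epoch 1 or follows a complete rest of $2T$ epochs. Consequently, each epoch $i\in[k-T,k-1]$ is either a fill or the last of $T$ consecutive resting epochs.

In the first case, $\ell_i\le s$ by Lemma EC.6. In the second case, we apply (EC.2). Both cases give
$$
\ell_i\le\nu_i+s(\varphi*\nu)_i+\frac{2s}p+sB\sum_{j\ge T}\varphi_j .
$$
For $i<k-T$, use $\ell_i\le\nu_i+sB$. Substituting these bounds into (EC.5), and then using (EC.6) and (EC.11), we obtain
$$
z_k\le(w*\nu)_k+\frac{2sH}p+\frac{fpB}{192}\le(w*\nu)_k+\frac m4,\qquad w=2|h|+s\,|h|*\varphi+s\delta .
$$

By Lemma EC.7(i), all late epochs are stocked. A test that fails in a stocked epoch has $z_k>m/2$, and hence $(w*\nu)_k>m/4$. Each failed test causes $2T$ resting epochs. Every other epoch is a fill and is exact. This proves (EC.9) with $C'=2T$. ∎

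## EC.5 Lower bounds and the comparison with baselines

*Proof of Theorem 1(a).* The first bound follows from (1) and Lemma EC.1.

For the second, consider a full epoch and put $M=\max_hL_h$. The prompts on each worker total between $B$ and $sB$, so $M-L_g\ge\max_hX_h-X_g-(s-1)B$. Also, $y\ge(y\bmod d)+(y-d)_+$ for every integer $y\ge0$. Since $d\le s$,
$$
I(k)\ge\Lambda(X(k))+\sum_g\Big(\max_hX_h(k)-X_g(k)-2sB\Big)_+ .
$$
By Lemma EC.1, it suffices to bound the expectation of the last sum at stationary ages.

Put $y=\lceil2(s+\bar x)B\rceil$. By Markov's inequality, $X_g^*\le2B\bar x$ with probability at least $1/2$. By independence, each term of the sum has expectation at least
$$
\frac12\,\mathbb E\Big(\max_{h\ne g}X_h^*-y\Big)_+ .
$$

Under (H), $\zeta=\varphi_1$ lies in $(0,1)$ and $\varphi_j\ge\zeta^j$. Considering a single slot gives $\mathbb P(X_h^*\ge j)\ge p\zeta^j$. Put $v=(G-1)p\zeta^y$. Using $1-(1-t)^N\ge Nt/(1+Nt)$, we get
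$$
\mathbb E\Big(\max_{h\ne g}X_h^*-y\Big)_+\ge\sum_{j\ge1}\frac{v\zeta^j}{1+v\zeta^j}\ge\int_1^\infty\frac{v\zeta^t}{1+v\zeta^t}\,dt=\frac{\log(1+v\zeta)}{\log(1/\zeta)} .
$$
Finally, $v\zeta\ge Ge^{-CB}$ for a suitable $C$. This proves (3). ∎

*Proof of (2).* For the upper bound, take $M=X_1^*$ in the definition of $\Lambda$. For $g\ge2$, exchangeability gives
$$
\mathbb E\big((X_1^*-X_g^*)\bmod d\big)=\frac d2\,\mathbb P(X_1^*\not\equiv X_g^*\bmod d).
$$
Two iid residues agree with probability at least $1/d$, so this is at most $(d-1)/2$.

For the lower bound, form $\lfloor G/2\rfloor$ disjoint pairs of workers. A pair with different residues contributes at least one to $\Lambda$. Condition on all ages in a pair except one. That age equals $0$ with probability $p$ and $1$ with probability $p\varphi_1$. At most one of these values makes the residues agree. ∎

*Proof of Corollary 1.* Under a baseline, condition on all decode lengths and the routing randomness. This determines which requests occupy which slots, while their prompts remain iid. In a full epoch, the conditional mean imbalance is therefore a fixed function of the slot ages, of the type covered by Lemma EC.1(ii). It follows that
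$$
\overline I_K^{\rm base}\to I^*:=G\Big(\mathbb E\max_gL_g^*-\mathbb EL_1^*\Big).
$$
Here the $L_g^*$ are independent, and each is the sum of $B$ prompts and $B$ stationary ages, all independent.

Let $S'$ be an independent copy of $S$. Conditional Jensen gives the first estimate below:
$$
\frac G2\,\mathbb E|S-S'|\le\frac G2\,\mathbb E|L_1^*-L_2^*|\le I^*\le CG\big(\sqrt{B\log G}+\log G\big).\tag{EC.12}
$$
For the last estimate, the centered loads satisfy (EC.3). Their expected maximum is thus at most $\theta^{-1}\log G+C_1\theta B$, and we take $\theta=\min\{\theta_1,\sqrt{(\log G)/B}\}$.

The error term in (4) is at most $CG^2e^{-\kappa B}$. After decreasing $\kappa$ and increasing $B_0$, it is at most $e^{-2\kappa B}$ whenever $\log G\le\kappa B$.

If $d=1$, then $\Lambda^*=0$. Combining (4) with the lower estimate in (EC.12) proves the first inequality in (i), including its nongeometric versions. Combining (3) with the upper estimate proves the second.

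For (ii), we use Lemma EC.9 of Chen et al. (2026). It states that, for geometric lengths,
$$
I^*\ge G\sigma\sqrt{B\log G}/1024
$$
whenever $B$ is at least one constant and $(\log G)/B$ is at most another. Both constants are positive and depend only on $p$ and the prompt law. By (2), the right side of (4) is at most $(G-1)(d-1)$ in the stated range. This proves the first inequality in (ii). The second follows from Theorem 1(a), (2) and (EC.12).

If $(\log G)/B$ exceeds a large enough constant, then (3) is at least $\frac\kappa2G\log G$, while $I^*\le CG\log G$. This proves (iii). ∎

## EC.6 Proof of Theorem 2

The hypothesis implies (A3). Bounded values of $B$ are handled as at the start of Section EC.4, so assume $B\ge6s^2/p$.

Let $\mathcal T_k$ be the set of sizes with at least $n$ waiting requests at epoch $k$. Suppose $\lambda\mathbb P(S\notin\mathcal T)>np$ for some $\mathcal T\subseteq\mathcal S$. By the strong law and $D(k)/k\to np$, the number of waiting requests with sizes outside $\mathcal T$ tends to infinity. Hence $\mathcal T_k\ne\mathcal T$ for all late $k$.

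There are finitely many subsets. Almost surely, therefore, $\mathcal T_k$ has at least two elements and span at most $d_\lambda$ for all late $k$. At such an epoch, each worker can choose freely among the sizes in $\mathcal T_k$.

Let $t_-<t_+$ be the extreme elements of $\mathcal T_k$, and put
$$
M=\max_g(a_g+t_-c_g)+s^2+s .
$$
We build a comparison assignment with every load at most $M$.

- If $M\le a_g+t_+c_g-s^2$, Lemma EC.4 gives worker $g$ a load within $d_\lambda-1$ of $M$.
- Otherwise, start with $c_g$ prompts of size $t_-$. Replace them one at a time by size $t_+$ while the load stays at most $M$. The final gap is either less than $s$ or equal to $M-a_g-t_+c_g$.

In both cases,
$$
M-L_g\le d_\lambda-1+\big(M-a_g-t_+c_g+s^2+s\big)_+ .
$$

Let $r$ attain the maximum in the definition of $M$, and put $\Delta_g=\max_hL_h(k-1)-L_g(k-1)$. By (EC.4) and the definition of $\nu$,
$$
a_r-a_g\le q\Delta_g+\nu_k+\nu_{k-1},\qquad t_-c_r-t_+c_g\le-Bp+s\nu_k .
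$$
Set $\epsilon=p/(2s+4)$ and $Y_k=(\nu_k-\epsilon B)_+$. Since $(s+2)\epsilon B+2s^2+2s\le Bp$, we obtain
$$
M-L_g\le d_\lambda-1+q\Delta_g+(s+1)Y_k+Y_{k-1}.
$$

The imbalance of the comparison assignment is at most the sum of these gaps over all workers except its heaviest one. IO does at least as well under any tie rule. Therefore, for all late $k$,
$$
I(k)\le qI(k-1)+(G-1)(d_\lambda-1)+G\big((s+1)Y_k+Y_{k-1}\big).
$$
The probability that this inequality fails tends to zero, so failures do not affect long-run averages. Averaging gives
$$
p\langle I\rangle\le(G-1)(d_\lambda-1)+G(s+2)\langle Y\rangle .
$$
Lemma EC.2 completes the proof. ∎

## EC.7 Proof of Proposition 1

Choose an integer $Q\ge4/\eta$ with $(1-\eta)pQ\ge1$, and divide time into periods of $Q$ epochs. Release $\lfloor(1-\eta)npQ\rfloor\ge n$ requests at the start of each period, and none at other times. This schedule has the required rate, and the first epoch of every period is full.

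A full epoch produces $np$ completions in expectation, and completions cannot outnumber releases. The long-run expected fraction of full epochs is thus at most $1-\eta$. Averaged over periods, the probability that some epoch before the last one is not full is then asymptotically at least $\eta-1/Q\ge3\eta/4$.

Let $k$ be the first such epoch in a period. The pool is empty after admission at $k$, so nothing is admitted at $k+1$. Worker 1 is nonempty at $k$ unless all its $B$ requests completed together after the full epoch $k-1$. The probability of such a joint completion during the period is at most $Qp^B$, which is at most $\eta/4$ for large $B$.

When worker 1 is nonempty, fix one of its requests. Condition on the observed history through $k$ and on which other requests complete at the end of epoch $k$. The fixed request survives with probability $q$. At least one of its two outcomes makes $L_1(k+1)\ne L_2(k+1)$, and hence $I(k+1)\ge1$. The proposition follows with $\gamma=\eta\min\{p,q\}/(2Q)$. ∎
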